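\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\title[A Short Proof of the CLT under a Constraint]{A Short Proof of the Cromwell--Venker Central Limit Theorem under a Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cromwell and Venker proved a central limit theorem for weighted sums of the coordinates of a random point of the hypersurface $\{x\in\R^n:\sum_{j=1}^nV_j(x_j)=an\}$, and for a model in which this constraint is replaced by a Gaussian penalty. They assume uniform regularity, curvature, non-flatness, mass and moment conditions, and that each single weight is negligible. We give a short proof of both theorems under slightly weaker hypotheses. The Fourier analysis rests on a single fact: for a positive proportion of the indices, the density of $V_j(X_j)$ under the associated product measure is bounded in $L^q$ for some $q>1$. We need no oscillatory integral estimates, no compactness argument for characteristic functions, and no approximation of the surface measure.
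\end{abstract}

\maketitle

\section{Introduction and Statement of Main Results}

By the central limit theorem (CLT), two sums formed from the same small independent contributions are close to jointly Gaussian. This suggests that one of them stays Gaussian when the value of the other is prescribed, with the variance left over after linear regression. Weak convergence says nothing about conditioning on a null set, so a further argument is required.

Cromwell and Venker \cite{CV} recently supplied one for the constraint $\sum_{j=1}^nV_j(X_j)=an$, with functions $V_j$ that may be non-convex and may vary with $j$ and $n$. The purpose of this paper is to prove their two main theorems more simply.

We use the setting of \cite{CV}. For each $n$ we are given a number $a>0$, continuous functions $V_1,\dots,V_n:\R\to[0,\infty)$ and Borel functions $f_1,\dots,f_n:\R\to[0,\infty)$. All of these may depend on $n$. Put
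\[
V(x):=\sum_{j=1}^nV_j(x_j),\qquad f(x):=\prod_{j=1}^nf_j(x_j),\qquad S_{a,V}:=\{x\in\R^n:V(x)=an\}.
\]
The microcanonical measure on $S_{a,V}$ is $d\mu:=\|\nabla V\|^{-1}dH^{n-1}$, where $H^{n-1}$ is Hausdorff measure. The \emph{hard constraint} model is
\[
dP_n:=Z_n^{-1}f\,d\mu,\qquad Z_n:=\int_{S_{a,V}}f\,d\mu .
\]
Under the assumptions below we will see that, for large $n$, we have $0<Z_n<\infty$, and that $\nabla V$ exists and is nonzero $H^{n-1}$-almost everywhere on $S_{a,V}\cap\{f>0\}$. The \emph{soft constraint} model with fixed parameter $\gamma>0$ is the probability measure $P_{n,\mathrm{SC}}$ on $\R^n$ with density proportional to
\[
e^{-\gamma(V(x)-an)^2/n}f(x).
\]
To treat the models together, we set
\[
\kappa:=0\ \text{ for the hard constraint},\qquad \kappa:=\frac1{2\gamma}\ \text{ for the soft constraint}.
\]
Both are compared with the product measure $P_{n,\beta}$, under which the coordinate $X_j$ has density
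\begin{equation}\label{eq:g}
g_j:=\frac{f_je^{-\beta V_j}}{z_j(\beta)},\qquad z_j(\beta):=\int_\R f_je^{-\beta V_j}\,dx .
\end{equation}
The symbols $\E_{n,\beta}$, $\Var_{n,\beta}$ and $\Cov_{n,\beta}$ refer to this measure.

In the following assumptions, the numbers $M,K,\alpha,\delta,\e>0$ and $\beta_0\ge0$ and the integers $p,T\ge2$ depend on neither $j$ nor $n$.

\medskip\noindent
\textbf{Assumptions 1} (Analytic Assumptions)
\begin{itemize}
\item[\textbf{1.1}] \textbf{(Regularity)} Each $f_j$ is bounded by $M$. Each $V_j$ is of class $C^p$ outside a set $H_j$ of at most $T$ points.
\item[\textbf{1.2}] \textbf{(Curvature)} For each $j$, we have $|V_j''|>\e$, $V_j\le M$ and $f_j>\e$ on some interval $J_j\subset\R\setminus H_j$ of length greater than $\delta$.
\item[\textbf{1.3}] \textbf{(Non-flatness)} For all $j$ in a set $G\subset\{1,\dots,n\}$ with $|G|>\alpha n$, the set $\supp(f_j)\setminus H_j$ is covered by at most $T$ intervals. Each of these intervals $I$ admits a $k\in\{1,\dots,p\}$ with $|V_j^{(k)}|\ge\e$ on $I\setminus H_j$.
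\item[\textbf{1.4}] \textbf{(Subcritical mass)} For each $j$, we have $f_j\ge\e$ and $V_j\le a-\e$ on some interval of length greater than $\delta$.
\end{itemize}

\medskip\noindent
\textbf{Assumptions 2} (Moment Assumptions)
\begin{itemize}
\item[\textbf{2.1}] \textbf{(Integrability)} $z_j(\beta_0)\le K$ for all $j$.
\item[\textbf{2.2}] \textbf{(Moments)} $\E_{n,\beta_0}V_j(X_j)^3\le K$ and $\E_{n,\beta_0}|X_j|^3\le K$ for all $j$, and $\E_{n,\beta_0}V(X)\ge n(a+\kappa\beta_0)$.
\end{itemize}

\begin{remark}
These conditions follow from Assumptions 1 and 2 of \cite{CV}. Three further conditions are imposed there: piecewise continuous differentiability of $f_j$, the choice $k=1$ on unbounded intervals in Assumption 1.3, and the bound
\begin{equation}\label{eq:extra}
\int\big(|f_j'|+f_j|V_j'|+f_j|V_j''|\big)e^{-\beta_0V_j}\,dx\le K .
\end{equation}
We use none of the three.
\end{remark}

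We consider weights $\lambda=\lambda^{(n)}\in\R^n$ with
\begin{equation}\label{eq:weights}
\|\lambda\|_{\max}\to0,\qquad 0<\liminf_{n\to\infty}\|\lambda\|_2\le\limsup_{n\to\infty}\|\lambda\|_2<\infty,
\end{equation}
and define
\begin{equation}\label{eq:sigma}
\sigma_n^2:=\sum_{j=1}^n\lambda_j^2\Var_{n,\beta}(X_j)-\frac{\big(\sum_{j=1}^n\lambda_j\Cov_{n,\beta}(X_j,V_j(X_j))\big)^2}{\sum_{j=1}^n\big(\Var_{n,\beta}(V_j(X_j))+\kappa\big)} .
\end{equation}
The next two statements contain Theorems 1.4 and 1.5 of \cite{CV}.

\begin{thm}\label{T1}
Suppose that Assumptions 1 and 2 hold with $\kappa=0$, and that $\lambda$ satisfies \eqref{eq:weights}. The equation $\E_{n,\beta}V(X)=na$ has exactly one solution $\beta\ge\beta_0$, and this solution is bounded in $n$. For this $\beta$ and for $X$ with law $P_n$,
\begin{equation}\label{eq:clt}
\frac1{\sigma_n}\sum_{j=1}^n\lambda_j\big(X_j-\E_{n,\beta}X_j\big)\to\mathcal N(0,1)\quad\text{in distribution as }n\to\infty .
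\end{equation}
\end{thm}

\begin{thm}\label{T2}
Fix $\gamma>0$. Suppose that Assumptions 1 and 2 hold with $\kappa=1/(2\gamma)$, and that $\lambda$ satisfies \eqref{eq:weights}. The equation $\E_{n,\beta}V(X)=n(a+\kappa\beta)$ has exactly one solution $\beta\ge\beta_0$, and this solution is bounded in $n$. For this $\beta$, the convergence \eqref{eq:clt} holds for $X$ with law $P_{n,\mathrm{SC}}$.
\end{thm}

\begin{remark}[Comparison of the proofs]
As in \cite{CV}, we write the characteristic function of the statistic as a ratio of two integrals and pass to the limit in each. The work lies in justifying these two steps, and this is where the proofs differ.
\begin{enumerate}
\item In \cite[Lemma 2.5]{CV}, pointwise decay of the characteristic function $\phi_j$ of $(V_j(X_j),X_j)$ is obtained from van der Corput's lemma and integration by parts. We only show that $|\phi_j|^{p+1}$ is integrable in its first variable. This follows from the size of a density (Lemma \ref{lem:Lp}).
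\item The key estimate \cite[Proposition 3.4]{CV} uses a Taylor expansion at small frequencies, Helly's theorem and the exclusion of lattice limits at intermediate ones, and the decay at large ones. Here one counting argument covers all frequencies (Proposition \ref{prop:gap}). If $|\phi_j|$ is very close to $1$ at a point, then it is at least $1/2$ near many multiples of that point, and integrability limits how many there can be.
\item In \cite[Propositions 2.1 and 2.2]{CV}, the ratio formula for $P_n$ is reached by proving that $P_{n,\mathrm{SC}}\to P_n$ weakly as $\gamma\to\infty$. We obtain it directly by Fourier inversion.
\item One second difference replaces the case analysis in the variance bound \cite[Lemma 3.2]{CV}, and Jensen's inequality gives the bound on $\beta$.
\end{enumerate}
No result of \cite{CV} is assumed. Besides elementary analysis, we use the Hausdorff--Young inequality, Fourier inversion, the formula for the area of a $C^1$ graph, and the theorems of Lyapunov and L\'evy.
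\end{remark}

\begin{example}
Fix $0<q<1$ and $0<a\le1/(1+q)$. Let $V_j(x)=|x|^q$, and let $f_j$ be the indicator function of $[-1,1]$. Then $P_n$ lives on the part of a non-convex $l_q$-sphere inside a cube. Our assumptions hold with $\beta_0=0$, $H_j=\{0\}$, $J_j=(1/2,1)$, $G=\{1,\dots,n\}$ and $k=1$. Condition \eqref{eq:extra} fails for every $\beta_0$, since $V_j''$ is not integrable at $0$.
\end{example}

\subsection*{Related results}
To our knowledge, \cite{CV} contains the only earlier proof in this generality. From it we take the statements, the choice of $\beta$, the ratio formula together with its derivation in the soft case, the description of $S_{a,V}$ by graphs up to null slices, and the concluding Gaussian integral. The ratio formula goes back to Bartlett \cite{Bartlett}. Conditional CLTs were developed by Steck \cite{Steck}, Holst \cite{Holst79,Holst81} and Janson \cite{Janson}, among others, and Dey and Terlov \cite{DT} approach them by Stein's method. Gamboa and Venker \cite{GV} use a formula of Bartlett's type for several linear constraints. In statistical mechanics, the correction term in \eqref{eq:sigma} with $\kappa=0$ is due to Lebowitz, Percus and Verlet \cite{LPV}.

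Our estimates adapt ideas from the theory of local limit theorems. It is classical there to use a few factors of a characteristic function for integrability and the others for exponential smallness \cite[Chapter VII]{Petrov}. Bounds of the form $|\phi(r)|\le1-c\min(r^2,1)$ are due to Statulevi\v cius \cite{Stat} for bounded densities, and Bobkov, Chistyakov and G\"otze \cite{BCG} treat unbounded ones. Bobkov and G\"otze \cite{BG} combine such bounds with Plancherel's theorem and H\"older's inequality for non-identically distributed summands. We need a variant for the pair $(V_j(X_j),X_j)$, whose law is carried by a curve. Its proof passes to multiples of a frequency, a device familiar from Cram\'er's lemma \cite[Chapter I]{Petrov} and from Hal\'asz's level set method \cite{Halasz}. Inequality \eqref{eq:loj} below is an elementary form of the standard sublevel set estimate, for which see \cite{CCW}.

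\medskip
Section 2 constructs $\beta$ and proves the integrability lemma and the ratio formula. Section 3 contains the bounds on variances and characteristic functions. The theorems are deduced in Section 4.

\section{A Representation by Fourier Inversion}

From now on Assumptions 1 and 2 are in force. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions and on $\kappa$. We state the two propositions of this section first and prove them after a lemma.

\begin{prop}\label{prop:beta}
There is exactly one $\beta\ge\beta_0$ with $\E_{n,\beta}V(X)=n(a+\kappa\beta)$, and $\beta\le C$. For this $\beta$ and all $j$, with $g_j$ as in \eqref{eq:g},
\begin{equation}\label{eq:basic}
g_j\le C\ \text{ on }\R,\qquad g_j\ge c\ \text{ on }J_j,\qquad \E_{n,\beta}\big(V_j(X_j)^3+|X_j|^3\big)\le C .
\end{equation}
\end{prop}

We fix this $\beta$, and $\E$, $\Var$, $\Cov$ without subscripts refer to $P_{n,\beta}$. The functions
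\[
W(x):=\frac{V(x)-n(a+\kappa\beta)}{\sqrt n},\qquad L(x):=\sum_{j=1}^n\lambda_j(x_j-\E X_j)
\]
are centered random variables under $P_{n,\beta}$. Define
\begin{gather*}
\phi_j(r,\tau):=\E e^{irV_j(X_j)+i\tau X_j},\qquad \Phi_n(s,t):=\E e^{isW+itL},\\
\Psi_n(t):=\int_\R\Phi_n(s,t)e^{-\kappa s^2/2}\,ds .
\end{gather*}

\begin{prop}\label{prop:rep}\leavevmode
\begin{enumerate}
\item In the soft case, the characteristic function of $L$ under $P_{n,\mathrm{SC}}$ is $\Psi_n(t)/\Psi_n(0)$.
\item In the hard case, let $|G|\ge p+2$. Then the integral $\Psi_n(t)$ converges absolutely, and $Z_n$ is a positive multiple of $\Psi_n(0)$. If $\Psi_n(0)\neq0$, the characteristic function of $L$ under $P_n$ is $\Psi_n(t)/\Psi_n(0)$.
\end{enumerate}
\end{prop}

The derivative bounds of Assumption 1.3 enter only through the next lemma. We write $\hat h(r):=\int e^{iry}h(y)\,dy$ and recall the Hausdorff--Young inequality \cite[Chapter 8]{Folland}: if $h\in L^1\cap L^q$ with $1<q\le2$ and $1/q+1/q'=1$, then $\|\hat h\|_{q'}\le(2\pi)^{1/q'}\|h\|_q$.

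\begin{lemma}\label{lem:Lp}
Let $j\in G$. There is a family $\mathcal I_j$ of at most $C$ disjoint open intervals in $\R\setminus H_j$ on which $V_j'$ has no zero, and which cover all but finitely many points of $\{f_j>0\}$. Moreover,
\begin{equation}\label{eq:Lp}
\int_\R|\phi_j(r,\tau)|^{p+1}\,dr\le C\qquad\text{for all }\tau\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Cut $\R$ at the points of $H_j$ and at the endpoints of the intervals in Assumption 1.3, and discard the open pieces on which $f_j$ vanishes identically. On each remaining piece, $|V_j^{(k)}|\ge\e$ for some $k\in\{1,\dots,p\}$. By Rolle's theorem, each $V_j^{(l)}$ with $1\le l<k$ has fewer than $p$ zeros there. Cutting at these zeros as well gives $\mathcal I_j$.

Let $x\in I\in\mathcal I_j$, and put $d(x):=\min(1,\dist(x,\R\setminus I))$ and $\rho:=d(x)/p$. For $1\le l<k$, the function $V_j^{(l)}$ is monotone and of one sign on $I$. Integrating its derivative from $y$ in the direction in which $|V_j^{(l)}|$ decreases, we get
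\[
|V_j^{(l)}(y)|\ge\rho\min_{|z-y|\le\rho}|V_j^{(l+1)}(z)|\qquad\text{whenever }[y-\rho,y+\rho]\subset I .
\]
Since $(k-1)\rho<d(x)$, we may apply this $k-1$ times starting from $x$. Thus
\begin{equation}\label{eq:loj}
|V_j'(x)|\ge\e\rho^{k-1}\ge c\,d(x)^{p-1}.
\end{equation}

Now define
\[
h_{j,\tau}(y):=\sum_{I\in\mathcal I_j}\ \sum_{x\in I:\,V_j(x)=y}\frac{e^{i\tau x}g_j(x)}{|V_j'(x)|},
\]
where each inner sum has at most one term. The substitution $y=V_j(x)$ on each $I$ shows that $h_{j,\tau}\in L^1$ and $\hat h_{j,\tau}=\phi_j(\cdot,\tau)$. By the same substitution, the $(1+1/p)$-th power of the modulus of the summand belonging to $I$ has integral
\[
\int_Ig_j^{1+1/p}\,|V_j'|^{-1/p}\,dx\le C\int_Ig_j(x)\,d(x)^{-1+1/p}\,dx\le C\Big(1+\int_0^1u^{-1+1/p}\,du\Big)\le C .
\]
Here we used \eqref{eq:loj}, $\int g_j=1$ and the bound $g_j\le C$ from \eqref{eq:basic}. Hence $\|h_{j,\tau}\|_{1+1/p}\le C$, and the Hausdorff--Young inequality gives \eqref{eq:Lp}.
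\end{proof}

By H\"older's inequality, \eqref{eq:Lp} implies
\begin{equation}\label{eq:L1}
\int_\R\prod_{j\in B}|\phi_j(r,\tau_j)|\,dr\le C\qquad\text{for all }\tau\in\R^n\text{ and }B\subset G\text{ with }|B|=p+1 .
\end{equation}
We turn to the two propositions. The proof of the first does not use the lemma.

\begin{proof}[Proof of Proposition \ref{prop:beta}]
Assumption 2.2 gives $a\le K^{1/3}$. Assumptions 1.4 and 2.1 give
\begin{equation}\label{eq:z}
\e\delta e^{-b(a-\e)}\le z_j(b)\le K\qquad\text{for }b\ge\beta_0 .
\end{equation}
Let $m_j(b):=\E_{n,b}V_j(X_j)$. By dominated convergence, $m_j$ is continuous on $[\beta_0,\infty)$, and $m_j'(b)=-\Var_{n,b}(V_j(X_j))$ for $b>\beta_0$. This is negative because $V_j$ is not constant on $J_j$. By Jensen's inequality and \eqref{eq:z},
\[
(b-\beta_0)\,m_j(b)\le\log\E_{n,b}\,e^{(b-\beta_0)V_j(X_j)}=\log\frac{z_j(\beta_0)}{z_j(b)}\le C+(b-\beta_0)(a-\e).
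\]
With this $C$ and $\beta^*:=\beta_0+C/\e$, we get $m_j(\beta^*)\le a$ for all $j$. So the continuous, strictly decreasing function $b\mapsto\sum_jm_j(b)-n(a+\kappa b)$ is nonpositive at $\beta^*$. It is nonnegative at $\beta_0$ by Assumption 2.2. It therefore has a unique zero $\beta$, and $\beta\le\beta^*$.

Now \eqref{eq:z} gives $c\le z_j(\beta)\le K$. Hence $g_j\le Cf_je^{-\beta_0V_j}$ on $\R$, and $g_j\ge\e e^{-\beta^*M}/K$ on $J_j$. Together with Assumptions 1.1, 2.1 and 2.2, this proves \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
Write $g(x):=\prod_jg_j(x_j)$.

(1) Since $2\gamma\kappa=1$, we have $\gamma(V-an)^2/n=\gamma W^2+\beta V+\text{const}$. So $P_{n,\mathrm{SC}}$ is well defined and has density proportional to $e^{-\gamma W^2}g$. The claim follows from Fubini's theorem and the identity $e^{-\gamma W^2}=\sqrt{\kappa/(2\pi)}\int e^{isW-\kappa s^2/2}\,ds$.

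(2) Relabel the coordinates so that $n\in G$, and let $\Sigma:=S_{a,V}\cap\{f>0\}$. Every slice $\Sigma\cap\{x_l=z\}$ is $H^{n-1}$-null. Indeed, take $j\in G\setminus\{l\}$. By Lemma \ref{lem:Lp}, each line parallel to the $j$-th axis meets the slice in a finite set, and we apply Fubini's theorem in the hyperplane $\{x_l=z\}$. When integrating against $g\,d\mu$, we may therefore restrict to points with $x_l\notin H_l$ for all $l<n$ and with $x_n\in I$ for some $I\in\mathcal I_n$.

Put $x':=(x_1,\dots,x_{n-1})$ and $U:=\sum_{j<n}V_j(x_j)$. For each $I$, these points of $S_{a,V}$ form the graph of the $C^1$ function $x_n=(V_n|_I)^{-1}(an-U)$ over an open subset of $\R^{n-1}$. On this graph
\[
dH^{n-1}=\Big(1+\sum_{j<n}\frac{V_j'(x_j)^2}{V_n'(x_n)^2}\Big)^{1/2}dx',\qquad\text{that is,}\qquad d\mu=\frac{dx'}{|V_n'(x_n)|}.
\]
For $\tau\in\R^n$, let $\nu$ be the complex measure $\nu(A):=\E\big[e^{i\sum_{j<n}\tau_jX_j}\mathbf 1_{\{U\in A\}}\big]$ on $\R$. Its Fourier transform $\hat\nu(r)=\prod_{j<n}\phi_j(r,\tau_j)$ is integrable by \eqref{eq:L1}, because $|G\setminus\{n\}|\ge p+1$. By Fourier inversion, $\nu$ has the bounded density $u\mapsto\frac1{2\pi}\int e^{-iru}\hat\nu(r)\,dr$. We sum over the graphs, insert this density and use Fubini's theorem to obtain
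\begin{equation}\label{eq:inv}
\int_{S_{a,V}}e^{i\langle\tau,x\rangle}g\,d\mu=\int_\R h_{n,\tau_n}(an-u)\,\nu(du)=\frac1{2\pi}\int_\R e^{-iran}\prod_{j=1}^n\phi_j(r,\tau_j)\,dr .
\end{equation}
For $\tau=0$ the first equality involves only nonnegative terms, and the middle integral is finite since $h_{n,0}\in L^1$. This gives the absolute convergence needed for general $\tau$.

Taking $\tau=t\lambda$ and $r=s/\sqrt n$ in \eqref{eq:inv}, and multiplying by $e^{-it\langle\lambda,\E X\rangle}$, we find
\[
\int_{S_{a,V}}e^{itL}g\,d\mu=\frac{\Psi_n(t)}{2\pi\sqrt n}.
\]
On $S_{a,V}$ the function $g$ is a positive constant times $f$, so the claim follows.
\end{proof}

\section{Auxiliary Estimates}

Two estimates are needed to pass to the limit in $\Psi_n$. The first shows that curvature keeps the pair $(W,L)$ from degenerating.

\begin{lemma}\label{lem:var}
For all $s,t\in\R$ we have $\Var(sW+tL)\ge c\,(s^2+t^2\|\lambda\|_2^2)$.
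\end{lemma}

\begin{proof}
Let $D$ be the standard deviation of $sV_j(X_j)+tX_j$. It suffices to show $|s|+|t|\le CD$, since we can then replace $(s,t)$ by $(s/\sqrt n,t\lambda_j)$, square, and sum over $j$.

Let $w(x):=sV_j(x)+tx-\E(sV_j(X_j)+tX_j)$ and $\ell:=\delta/3$, and choose $z$ with $(z,z+3\ell)\subset J_j$. For each $x\in(z,z+\ell)$ there is a $\xi\in J_j$ with
\[
w(x)-2w(x+\ell)+w(x+2\ell)=s\ell^2V_j''(\xi).
\]
We square this, apply the Cauchy--Schwarz inequality and integrate over $x$. As $g_j\ge c$ on $J_j$, we get
\[
s^2\e^2\ell^5\le6\int_{J_j}w^2\,dx\le CD^2 .
\]
Thus $|s|\le CD$. Next, $\Var(X_j)\ge c$ because $g_j\le C$, and $\Var(V_j(X_j))\le C$ by \eqref{eq:basic}. The triangle inequality for standard deviations now gives $c|t|\le D+C|s|\le CD$.
\end{proof}

The second estimate is needed only for the hard constraint. It is deduced from \eqref{eq:Lp} and a bound on first moments.

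\begin{prop}\label{prop:gap}
For all $j\in G$ and $r,\tau\in\R$,
\[
|\phi_j(r,\tau)|\le\exp\big(\tau^2-c\min(r^2,1)\big).
\]
\end{prop}

\begin{proof}
Take any $\eta>0$ with $\eta^2\ge1-|\phi_j(r,\tau)|+\tau^2$. Choose $\theta\in\R$ so that $Y:=rV_j(X_j)+\tau X_j-\theta$ satisfies $\E\cos Y=|\phi_j(r,\tau)|$. For integers $k\ge0$ we have $|\sin ky|\le k|\sin y|$, and so $1-\cos ky\le k^2(1-\cos y)$. Hence
\[
|\phi_j(kr,k\tau)|\ge\E\cos kY\ge1-k^2\eta^2 .
\]
By \eqref{eq:basic}, both partial derivatives of $\phi_j$ are bounded by a constant $A$ independent of $j$ and $n$. Fix $\rho>0$ by $\rho^2+2A\rho=1/2$. Since $|\tau|\le\eta$,
\[
|\phi_j(kr+u,0)|\ge1-k^2\eta^2-A(u+k\eta)\ge\tfrac12\qquad\text{for }0\le k\le\rho/\eta,\quad 0\le u\le\rho .
\]
There are at least $\rho/\eta$ such integers $k$. The intervals $[kr,kr+\rho]$ therefore cover a set of measure at least $(\rho/\eta)\min(|r|,\rho)$, and \eqref{eq:Lp} yields
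\[
2^{-p-1}\,\frac\rho\eta\,\min(|r|,\rho)\le C .
\]
Thus $\eta^2\ge c\min(r^2,1)$. Taking the infimum over $\eta$, we get $|\phi_j(r,\tau)|\le1+\tau^2-c\min(r^2,1)$. It remains to use $1+x\le e^x$.
\end{proof}

\section{Proofs of the Main Results}

Proposition \ref{prop:beta} contains the assertions about $\beta$. The proofs of \eqref{eq:clt} in the two models begin in the same way. Put $v_n:=\Var(W)+\kappa$ and $b_n:=\Cov(W,L)/v_n$. By Lemma \ref{lem:var} and \eqref{eq:basic}, we have $c\le v_n\le C$. Definition \eqref{eq:sigma} reads $\sigma_n^2=\Var(L)-v_nb_n^2$, so that
\begin{equation}\label{eq:Q}
Q_n(s,t):=\Var(sW+tL)+\kappa s^2=v_n(s+b_nt)^2+\sigma_n^2t^2 .
\end{equation}
Lemma \ref{lem:var} gives $Q_n(s,t)\ge cs^2$ and $\sigma_n^2=Q_n(-b_n,1)\ge c\|\lambda\|_2^2$. In view of \eqref{eq:weights}, we may replace $\lambda$ by $\lambda/\sigma_n$ for large $n$ and assume that
\[
\sigma_n=1,\qquad\|\lambda\|_2\le C,\qquad\|\lambda\|_{\max}\to0 .
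\]

We use Lyapunov's theorem \cite[Section 27]{Billingsley} in the following form. Suppose that for each $n$ the variables $\xi_1,\dots,\xi_n$ are independent and centered, that $\sum_j\E\xi_j^2$ is bounded in $n$, and that $\sum_j\E|\xi_j|^3\to0$. Then $\E e^{i\sum_j\xi_j}-e^{-\sum_j\E\xi_j^2/2}\to0$. For fixed $s$ and $t$, the variable $sW+tL$ is such a sum: by \eqref{eq:basic} its variance is bounded, and
\[
\sum_{j=1}^n\E|\xi_j|^3\le C\big(|s|^3n^{-1/2}+|t|^3\|\lambda\|_{\max}\|\lambda\|_2^2\big)\to0 .
\]
Hence
\begin{equation}\label{eq:pointwise}
\Delta_n(s,t):=\Phi_n(s,t)e^{-\kappa s^2/2}-e^{-Q_n(s,t)/2}\to0 .
\end{equation}
It is enough to prove that, for each fixed $t$,
\begin{equation}\label{eq:goal}
\int_\R|\Delta_n(s,t)|\,ds\to0 .
\end{equation}
Indeed, \eqref{eq:Q} and \eqref{eq:goal} give $\Psi_n(t)=\sqrt{2\pi/v_n}\,e^{-t^2/2}+o(1)$. As $v_n\le C$, it follows that $\Psi_n(0)\ne0$ for large $n$ and that $\Psi_n(t)/\Psi_n(0)\to e^{-t^2/2}$. Since $|G|\ge p+2$ for large $n$, Proposition \ref{prop:rep} and L\'evy's continuity theorem then yield \eqref{eq:clt}.

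\begin{proof}[Proof of Theorem \ref{T2}]
Here $\kappa>0$ and $|\Delta_n(s,t)|\le e^{-\kappa s^2/2}+e^{-cs^2}$. So \eqref{eq:goal} follows from \eqref{eq:pointwise} by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By independence,
\[
|\Phi_n(s,t)|\le\prod_{j\in G}\big|\phi_j\big(s/\sqrt n,\,t\lambda_j\big)\big| .
\]
For $|s|\le\sqrt n$, Proposition \ref{prop:gap} and $|G|>\alpha n$ bound this product by $e^{Ct^2-cs^2}$. By dominated convergence, the part of the integral \eqref{eq:goal} over $|s|\le\sqrt n$ tends to $0$.

For $|s|>\sqrt n$, we apply \eqref{eq:L1} to $p+1$ of the factors and Proposition \ref{prop:gap} to the others. This gives
\[
\int_{|s|>\sqrt n}|\Delta_n(s,t)|\,ds\le C\sqrt n\,e^{Ct^2-c(\alpha n-p-1)}+\int_{|s|>\sqrt n}e^{-cs^2}\,ds\to0 .
\]
This proves \eqref{eq:goal} and the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bartlett} M. S. Bartlett, \emph{The characteristic function of a conditional statistic}, J. London Math. Soc. \textbf{13} (1938), 62--67.

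\bibitem{Billingsley} P. Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, \emph{Bounds for characteristic functions in terms of quantiles and entropy}, Electron. Commun. Probab. \textbf{17} (2012), no. 21, 1--9.

\bibitem{BG} S. G. Bobkov and F. G\"otze, \emph{Berry--Esseen bounds in local limit theorems}, arXiv:2407.20744 (2024).

\bibitem{CCW} A. Carbery, M. Christ and J. Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc. \textbf{12} (1999), 981--1015.

\bibitem{CV} J. Cromwell and M. Venker, \emph{A central limit theorem for random variables under a constraint}, arXiv:2611.08446 (2026).

\bibitem{DT} P. S. Dey and G. Terlov, \emph{Stein's method for conditional central limit theorem}, Ann. Probab. \textbf{51} (2023), 723--773.

\bibitem{Folland} G. B. Folland, \emph{Real Analysis}, 2nd ed., Wiley, 1999.

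\bibitem{GV} F. Gamboa and M. Venker, \emph{Limit theorems under several linear constraints}, arXiv:2503.13361 (2025).

\bibitem{Halasz} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. \textbf{8} (1977), 197--211.

\bibitem{Holst79} L. Holst, \emph{Two conditional limit theorems with applications}, Ann. Statist. \textbf{7} (1979), 551--557.

\bibitem{Holst81} L. Holst, \emph{Some conditional limit theorems in exponential families}, Ann. Probab. \textbf{9} (1981), 818--830.

\bibitem{Janson} S. Janson, \emph{Moment convergence in conditional limit theorems}, J. Appl. Probab. \textbf{38} (2001), 421--437.

\bibitem{LPV} J. L. Lebowitz, J. K. Percus and L. Verlet, \emph{Ensemble dependence of fluctuations with application to machine computations}, Phys. Rev. \textbf{153} (1967), 250--254.

\bibitem{Petrov} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.

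\bibitem{Stat} V. A. Statulevi\v cius, \emph{Limit theorems for densities and asymptotic expansions for distributions of sums of independent random variables}, Theory Probab. Appl. \textbf{10} (1965), 582--595.

\bibitem{Steck} G. P. Steck, \emph{Limit theorems for conditional distributions}, Univ. California Publ. Statist. \textbf{2} (1957), 237--284.

\end{thebibliography}

\end{document}
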